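# Nearly Tight Iteration Bounds for Off-Policy Evaluation with Private Actions over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication steps $N$ agents need to evaluate a policy that they do not follow. The agents see a common state, but only their own actions and rewards. They have unlimited data and send $b$ bits over each link of an i.i.d. random graph with mean Laplacian $\mathbf L$. Rewards lie in $[0,\sigma]$, the discount factor is $\gamma\ge1/2$, and each local importance ratio is at most $m\ge2$. For accuracy $\varepsilon\le\sigma/(500(1-\gamma))$ at one state, we prove that every algorithm needs, in the worst case,
$$\Omega\left(\frac{\sigma^2m^N}{(1-\gamma)^3\varepsilon^2\,b\,\Gamma}\right)\ \text{iterations},\qquad \Gamma:=\min_{\mathcal P}\sum_{B\in\mathcal P}m^{|B|}\,\mathbf 1_B^T\mathbf L\mathbf 1_B,$$
where $\mathcal P$ ranges over the partitions of the agents into at least two blocks. As $\varepsilon\to0$, an algorithm that knows $\mathbf L$ and uses common randomness attains this bound within a logarithmic factor on every network whose mean graph is connected. Exponential growth in $N$ also occurs for every fixed pair of distinct local target and behavior policies shared by the agents.

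## 1 Introduction

We derive limits on distributed policy evaluation in the random network model of Lee and Hu [1]. In that model, $N$ reinforcement learning (RL) agents with local rewards learn the value of the average reward. Their communication graph is redrawn independently at each iteration and is connected only on average. Lee and Hu prove an $O(1/\sqrt T)$ bound on the saddle-point gap of a primal-dual temporal-difference (TD) method. They work out the on-policy case and indicate that the off-policy case needs only simple changes.

The off-policy correction, however, is the product of $N$ local importance ratios. If each agent sees only its own action, no agent can compute this product, and it must be obtained through the network. We ask how fast any algorithm can then be, and which property of the mean Laplacian determines the answer.

The relevant property is the partition functional $\Gamma$ in the abstract. A group of $k$ agents can, by talking among themselves, discard all but a fraction $m^{-k}$ of the samples. A link leaving that group is therefore worth about $m^k$ times its capacity. We show that no coding or interaction does substantially better.

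The main contributions are as follows.

1. We prove the lower bound above for all algorithms and all networks, with an absolute constant (Proposition 2). The hard instances have known rewards, and three features represent their value functions exactly.
2. We give an algorithm that matches this bound as $\varepsilon\to0$ within a factor $O(\log(m\operatorname{tr}\mathbf L/\lambda_2(\mathbf L)))$ (Proposition 3). If all links are equally likely, the factor is $O(\log m)$, and the graph enters the bounds only through $\operatorname{tr}\mathbf L$.
3. Suppose all agents use the same state-independent policies $\pi_0\ne\beta_0$, all links are equally likely, and $\gamma$ is fixed. As $\varepsilon\to0$, the worst-case number of iterations has order $\sigma^2(1+\chi^2(\pi_0\|\beta_0))^N/(\varepsilon^2b\operatorname{tr}\mathbf L)$, with constants independent of $N$ and the graph (Proposition 4).

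*Related works:* Faster primal-dual TD methods appear in [2,3]. On-policy, a single final consensus phase can suffice [4]. The off-policy methods in [5,6] exchange importance ratios for every sample. We use the observation model of [6], whose algorithm needs only logarithmically many rounds but has messages that grow with the batch size. These results are upper bounds.

The closest lower bounds concern two parties. Hadar, Liu, Polyanskiy and Shayevitz [7] prove that estimating a correlation takes $\Theta(\varepsilon^{-2})$ bits, and Liu [8] treats correlations between rare events. Our case $N=2$ with fixed $\gamma$ is essentially theirs. The gap-majority lemma of [9] is also a two-party result. Splitting the agents into two groups is insufficient here: on a complete graph, two-block partitions give about $m^{N/2}$ in place of $m^{N-1}$. For many parties, Dershowitz, Oshman and Roth [10] obtain an analogous exponent for set disjointness under product distributions. Their problem has no accuracy parameter or general network.

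Our main tool is an information inequality that gives each party's bits a separate weight. It combines a Hellinger inequality of Jayram [11], used for estimation in [12], with a new weighted correlation inequality. The latter is related to that of Chakrabarti and Regev [13] and is proved by a sequential coupling in the style of Marton [14]. Relating network communication to cuts through linear programming follows the tradition of [15], and our packing lemma resembles the tree-packing theorem of Tutte and Nash-Williams.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $h:=1-\gamma$ and $\mathcal V:=\{1,\dots,N\}$, with $N\ge2$. The vector $\mathbf 1_B$ is the indicator of $B$, and $\log$ has base two. The divergence $\mathrm{KL}$ and the mutual information $I$ are measured in nats. We use Pinsker's inequality and the standard bound
$$H^2(p,q):=\sum(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p\|q).$$
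A *partition* always means a partition of $\mathcal V$ into at least two nonempty blocks.

### 2.2 Random communication network

**Assumption 1.** The undirected graphs $\mathcal G(1),\mathcal G(2),\dots$ on $\mathcal V$ are i.i.d. and independent of the data. The pair $e$ is an edge with probability $p_e$. The pairs with $p_e>0$, called *links*, form a connected graph.

Edges within one graph may be dependent. Let $\mathbf L$ be the mean Laplacian and $\lambda_2>0$ its second smallest eigenvalue. Put $\operatorname{cut}(B):=\mathbf 1_B^T\mathbf L\mathbf 1_B$ and $\operatorname{vol}(B):=\sum_{i\in B}\mathbf L_{ii}$. For real $m\ge2$, define
$$\Gamma:=\min_{\mathcal P}\sum_{B\in\mathcal P}m^{|B|}\operatorname{cut}(B),\qquad 
\tilde\Gamma:=\min_{\mathcal P}\sum_{B\in\mathcal P}\frac{m^{|B|}}{|B|}\operatorname{cut}(B).$$

**Lemma 1.** Let $\vartheta:=\min\{N\log m,\ 6\log(m\operatorname{tr}\mathbf L/\lambda_2)\}$. Then $\Gamma\log m\le\vartheta\tilde\Gamma$. If all links are equally likely, then every nonempty $B\ne\mathcal V$ satisfies $\operatorname{cut}(B)\ge\operatorname{vol}(B)/|B|^2$, and
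$$\tfrac18m\operatorname{tr}\mathbf L\le\tilde\Gamma\le\Gamma\le m\operatorname{tr}\mathbf L.$$

*Proof.* The partition into singletons gives $\tilde\Gamma\le\Gamma\le m\operatorname{tr}\mathbf L$. Let $k\le N$ be the largest block size in a partition attaining $\tilde\Gamma$. Then $\Gamma\le k\tilde\Gamma$. Since $\operatorname{cut}(B)\ge\lambda_2|B|(N-|B|)/N\ge\lambda_2/2$, we have $m^k/k\le2x$, where $x:=m\operatorname{tr}\mathbf L/\lambda_2\ge2$. Using $k\le2m^{k/2}$ gives $k\log m\le2\log(4x)\le6\log x$.

If all links have probability $p$, then $\operatorname{cut}(B)\ge p$. Hence
$$\operatorname{vol}(B)\le\operatorname{cut}(B)+p|B|(|B|-1)\le|B|^2\operatorname{cut}(B).$$
The last claim follows from $m^k/k^3\ge m/8$ for integers $k\ge1$. ∎

## 3 Distributed off-policy evaluation

Consider a multi-agent Markov decision process (MDP) with finite state space $\mathcal S$, finite local action sets, transition kernel $P(s,a,s')$, and random local rewards $\hat r_i\in[0,\sigma]$. The target policy is $\pi=\prod_i\pi_i$ and the behavior policy is $\beta=\prod_i\beta_i$. Let $J^\pi$ be the discounted value of the reward $N^{-1}\sum_i\hat r_i$ under $\pi$.

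**Assumption 2.** The chain under $\beta$ is ergodic, and its stationary distribution satisfies $d(s)\ge\xi>0$ for all $s$. The data are $n$ i.i.d. transitions with $s_t\sim d$, $a_t\sim\beta(\cdot|s_t)$ and $s'_t\sim P(s_t,a_t,\cdot)$. Before communication begins, agent $i$ sees $(s_t,a_{i,t},s'_t,\hat r_{i,t})$ for all $t$.

At each iteration, each agent sends $b\ge1$ bits to each current neighbor. A message may be any function of the sender's data, the messages and neighbor sets it has seen, and private and common randomness. The designer may choose any finite $n$.

A *setting* specifies everything above except the kernel and the reward laws, and it also specifies a state $s_0$. An algorithm may depend on the setting.

**Problem 1.** For every kernel and reward law satisfying Assumption 2, all agents must estimate $J^\pi(s_0)$ within $\varepsilon$, with probability at least $3/4$. Let $T^*(\varepsilon)$ be the least number of iterations in which this can be done.

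**Remark 1.** The model includes every off-policy variant of the method in [1] that has finite word length and keeps to these observations. Privacy of the actions is essential to our lower bounds. They do not apply if all agents see the joint action and know all policies. They measure the cost of communication alone, which matters most when data are plentiful or links are rare.

## 4 A weighted information inequality

This section states the tool behind the lower bounds. Consider $M\ge2$ parties. Let $\omega_{j,t}$, for $j\le M$ and $t\le n$, be independent finite-valued variables whose laws do not depend on $t$. Write $\omega_t:=(\omega_{j,t})_j$ and $\omega^j:=(\omega_{j,t})_t$.

Under the law $Q^0$, let $x_t,z_t,y_t$ be further independent uniform signs. Given a function $F$ with $|F|\le1/4$, define $Q^1$ by
$$\frac{dQ^1}{dQ^0}=\prod_{t=1}^n\bigl(1+y_tx_tz_tF(\omega_t)\bigr).$$

Every party sees $y$, and party $j$ sees $\omega^j$. In addition, party 1 sees $x$ and party 2 sees $z$. The parties write bits on a public board in a fixed order. Each bit depends on the writer's view, its private coins, and the earlier bits. Let $\Pi$ be the transcript.

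**Proposition 1.** If party $j$ writes $b_j$ bits, then
$$\mathrm{KL}\bigl(Q^0_{y,\Pi}\,\|\,Q^1_{y,\Pi}\bigr)\le111\sum_{j=1}^M\Lambda_jb_j,\qquad 
\Lambda_j:=\max_v\mathbb E\bigl[F(\omega_t)^2\mid\omega_{j,t}=v\bigr].$$

The constant is independent of $n$, $M$ and the number of rounds. The proof is in the Appendix.

## 5 Lower bound

We now embed this testing problem in an MDP. Let $\gamma\in[1/2,1)$, and let $n_s$ be the smallest odd integer with $\theta:=2\pi/n_s\le\sqrt h$. Take $\mathcal S=\mathbb Z_{n_s}$, $s_0=0$ and $\xi=1/n_s$. The policies do not depend on the state, and every agent receives the reward $\sigma(1+\sin\theta s)/2$.

Let $f$ be a function of the joint action with $|f|\le1$ and $\mathbb E_\beta f=0$. In *model $f$*, the next state is $s+y$, where $y=\pm1$ has probability $(1+yf(a))/2$. Under $\beta$, every such model is the simple random walk on an odd cycle, so Assumption 2 holds.

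Throughout this section, $\varepsilon\le\sigma/(500h)$ and
$$\eta:=32\varepsilon h^{3/2}/\sigma .$$
In particular, $\eta\le\min\{\sqrt h/4,\ 1/22\}$.

**Lemma 2.** If $\mathbb E_\pi f=\eta$, then the values $J^\pi(0)$ in models $0$ and $f$ differ by more than $2\varepsilon$.

*Proof.* Under $\pi$ we have $\mathbb Ee^{\mathrm i\theta y}=\cos\theta+\mathrm i\eta\sin\theta$. Therefore
$$J^\pi(s)=\frac{\sigma}{2h}+\frac\sigma2\operatorname{Im}\frac{e^{\mathrm i\theta s}}{1-\gamma\cos\theta-\mathrm i\gamma\eta\sin\theta}.\tag{1}$$
Model $0$ corresponds to $\eta=0$, so the difference at $s=0$ is
$$\frac\sigma2\cdot\frac{\gamma\eta\sin\theta}{(1-\gamma\cos\theta)^2+(\gamma\eta\sin\theta)^2}.$$
Since $n_s\ge9$, minimality gives $\theta\ge\frac79\sqrt h$. Also $\sin\theta\ge\frac{11}{12}\theta$, so $\gamma\sin\theta\ge\sqrt h/3$. The denominator is at most $(3h/2)^2+(h/4)^2<5h^2/2$. Thus the difference is at least $\sigma\eta/(15h^{3/2})>2\varepsilon$. ∎

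**Lemma 3.** Let $\mathbb E_\pi f=\eta$, and regard the blocks of a partition $\mathcal P$ as the parties of Section 4, with $|F|\le1/22$. Suppose that each block can generate its agents' actions from its view and private coins, so that $(a_t,y_t)_t$ follows model $0$ under $Q^0$ and model $f$ under $Q^1$. Then
$$444\,b\,T^*(\varepsilon)\sum_{B\in\mathcal P}\Lambda_B\operatorname{cut}(B)\ge1 .$$

*Proof.* Take an algorithm that solves Problem 1 in $T$ iterations. Condition on the graphs, the common randomness and $(s_t)_t$. These have the same law in both models and are independent of $(a_t,y_t)_t$.

Each block simulates its own agents and writes on the board every message that leaves the block. Given the graphs, the writing order is fixed. Averaged over the graphs, block $B$ writes $bT\operatorname{cut}(B)$ bits.

At the end, agent 1 writes one more bit, stating which of the two possible values is nearer to its estimate. By Lemma 2, this bit identifies the model with probability at least $3/4$ under both laws. By Pinsker's inequality, its two laws have divergence at least $1/2$. Data processing, convexity of $\mathrm{KL}$ and Proposition 1 now give
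$$\frac12\le111\Bigl(bT\sum_B\Lambda_B\operatorname{cut}(B)+\max_B\Lambda_B\Bigr).$$
The claim follows because $111\max_B\Lambda_B\le111/22^2<1/4$. ∎

**Proposition 2 (Lower bound).** Let $m\ge2$ and $\gamma\in[1/2,1)$. For every network satisfying Assumption 1, there is a setting with $\pi_i\le m\beta_i$ for all $i$ in which
$$T^*(\varepsilon)\ge5\cdot10^{-7}\,\frac{\sigma^2m^N}{h^3\varepsilon^2\,b\,\Gamma}\qquad\text{for all }\varepsilon\le\frac{\sigma}{500h}.$$

*Proof.* Use the actions $\{-1,0,1\}$, with $\beta_i(1)=\beta_i(-1)=1/m$ and $\pi_i(1)=1$. Let $\mathcal P$ attain $\Gamma$. Relabel so that agent 1 lies in block 1 and agent 2 in block 2. Put
$$f(a):=\eta\,a_1a_2\prod_{i\ge3}\mathbf 1\{a_i=1\}.$$
Then $\mathbb E_\beta f=0$ and $\mathbb E_\pi f=\eta$.

Write $a_1=|a_1|x$ and $a_2=|a_2|z$ with independent uniform signs $x,z$. Let the variable $\omega$ of block $B$ consist of the entries of $(|a_1|,|a_2|,a_3,\dots,a_N)$ indexed by $B$, and set
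$$F:=\eta\,|a_1||a_2|\prod_{i\ge3}\mathbf 1\{a_i=1\}.$$
Since $f=xzF$, Lemma 3 applies. The first two factors after $\eta$ equal one with probability $2/m$ each, and the others with probability $1/m$ each. Hence $\Lambda_B\le4\eta^2m^{|B|-N}$, and
$$T^*(\varepsilon)\ge\frac{m^N}{1776\,\eta^2\,b\,\Gamma}.$$
Substituting $\eta$ proves the claim. ∎

**Remark 2.** The proof also covers algorithms that know all future graphs. It covers data from one stationary trajectory as well, by conditioning on the first state only.

By (1), $J^\pi$ lies in the span of $1,\cos\theta s,\sin\theta s$. It therefore solves the projected Bellman equation of [1] with these features. The two value functions differ by a sinusoid of amplitude greater than $2\varepsilon$. The same lower bound thus holds for learning this solution within $\varepsilon/\sqrt2$ in the $d$-weighted Euclidean norm.

## 6 Screening samples over the network

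To approach the lower bound, we pass samples from agent to agent and let each agent discard some of them. This section bounds the rate at which the network can do so.

**Definition 1 (Route).** A route $\mathsf R$ is an ordering $v_1,\dots,v_N$ of the agents together with links $e_1,\dots,e_{N-1}$, where $e_j$ joins $v_{j+1}$ to $\{v_1,\dots,v_j\}$.

**Definition 2 (Screening rule).** For each state and each ordering, a screening rule assigns finite-valued symbols $c_1,\dots,c_N$ to a sample at that state. Agent $v_k$ computes $c_k$ from the previous symbol, its own action, and fresh private or common randomness. The rule has loads $u_1,\dots,u_N$ if the entropy of $c_k$ is always less than $u_k$ bits.

Along a route, $c_k$ travels from $v_k$ to $v_{k+1}$ in the tree $\{e_1,\dots,e_k\}$. The last symbol $c_N$ is sent to everyone along the full tree. Thus $e_j$ carries only symbols $c_k$ with $k\ge j$, each at most once. Define
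$$U_j:=\sum_{k=j}^Nu_k,\qquad \bar U_k:=\sum_{j=k}^{N-1}U_j,\qquad 
\Gamma_u:=\min_{\mathcal P}\sum_{B\in\mathcal P}\frac{\operatorname{cut}(B)}{\bar U_{|B|}}.$$

**Lemma 4 (Packing routes).** There are rates $\lambda_{\mathsf R}\ge0$ with $\sum_{\mathsf R}\lambda_{\mathsf R}\ge\Gamma_u/2$ such that every link $e$ satisfies
$$\sum_{\mathsf R}\lambda_{\mathsf R}\sum_jU_j\mathbf 1\{e_j(\mathsf R)=e\}\le p_e .$$

*Proof.* Consider any lengths $\ell_e\ge0$ for which every route has $\sum_jU_j\ell_{e_j}\ge1$. By linear programming duality, it suffices to show that $\Gamma_u\le2\sum_ep_e\ell_e$.

For $r>0$, let $\mathcal C(r)$ be the set of components of the graph on $\mathcal V$ formed by the links shorter than $r$. For nonempty $B\ne\mathcal V$, let $t_B$ be the Lebesgue measure of $\{r:B\in\mathcal C(r)\}$. A link between two components of $\mathcal C(r)$ has length at least $r$. Integrating over $r$ gives
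$$\sum_Bt_B\operatorname{cut}(B)\le2\sum_ep_e\ell_e.\tag{2}$$

Fix an agent $v$. Build a route from $v_1=v$ by Prim's rule, which always adds a shortest link leaving the current set. If $r\le\ell_{e_j}$, then no link shorter than $r$ leaves $\{v_1,\dots,v_j\}$. The component of $v$ in $\mathcal C(r)$ then has at most $j$ elements. Hence $\ell_{e_j}\le\sum_{B\ni v,\,|B|\le j}t_B$, and
$$1\le\sum_jU_j\ell_{e_j}\le\sum_{B\ni v}w_B,\qquad w_B:=t_B\bar U_{|B|}.\tag{3}$$

Any two sets with $t_B>0$ are nested or disjoint. Give each such $B$ the half-open interval of length $w_B$ that starts at $\sum_{B'\supsetneq B}w_{B'}$. By (3), the intervals of the sets containing any fixed $v$ are disjoint and cover $[0,1)$.

Choose a uniform point of $[0,1)$. The sets whose intervals contain it form a partition, and $B$ is a block with probability at most $w_B$. Taking expectations,
$$\Gamma_u\le\sum_B\frac{w_B\operatorname{cut}(B)}{\bar U_{|B|}}=\sum_Bt_B\operatorname{cut}(B).$$
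Together with (2), this proves the lemma. ∎

**Lemma 5 (Jobs).** Fix a setting and a screening rule. For all large integers $\tau$, there is a procedure, called a job, that lasts $2N^2\tau$ iterations and screens a fixed number, at least $N^2\tau b\Gamma_u/8$, of unused samples at a prescribed state. It delivers their last symbols to all agents, except with probability $e^{-\Omega(\tau)}$.

*Proof.* Divide time into slots of $\tau$ iterations. In each of the first $N^2$ slots, launch a batch of $n_{\mathsf R}:=\lfloor b\tau\lambda_{\mathsf R}/3\rfloor$ samples on every route $\mathsf R$. For large $\tau$, Lemma 4 gives the stated number of samples.

The $k$-th symbols of a batch are i.i.d., with a law determined by the policies and the rule. By fixed-length source coding, they can be encoded in $\lceil u_kn_{\mathsf R}\rceil$ bits with exponentially small error probability.

Let each batch advance by one hop per slot. It finishes within $N(N-1)/2+N-1\le N^2$ slots. In any one slot, the batches on a given route are at different stages. Their combined traffic on a link is therefore at most the total traffic of a single batch on that link. By Lemma 4, link $e$ must carry at most $b\tau p_e/3+O(1)$ bits per slot. By Hoeffding's inequality, it is active at least $\tau p_e/2$ times in each slot, except with exponentially small probability. ∎

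## 7 Distributed screening algorithm

Suppose that $\pi_i\le m\beta_i$ for all $i$. We use rejection sampling as the screening rule. Agent $i$ marks a sample with probability $\pi_i(a_i|s)/(m\beta_i(a_i|s))$. The symbol $c_k$ records whether $v_1,\dots,v_k$ have all marked it, and the sample is *accepted* if $c_N=1$.

> **Algorithm 1**
>
> 1. Set $\tau=\lceil1/\varepsilon\rceil$ and $K=\lceil64\sigma^2/(h\varepsilon)^2\rceil$. Every agent keeps an initially empty queue for each state.
> 2. Perform $K$ rollouts from $s_0$. Draw their lengths from the common randomness, with $\mathbb P[\text{length}>k]=\gamma^k$. At each step, with current state $s$:
>    - While the queue of $s$ is empty, run a job on the next unused samples at $s$, and append the accepted indices in order.
>    - Remove the first index $t$. Each agent $i$ adds $\hat r_{i,t}$ to its total, and the rollout moves to $s'_t$.
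> 3. Each agent divides its total by $K$, rounds to the nearest multiple of $\varepsilon$, and floods the result. All agents output the mean of the $N$ results.

**Proposition 3 (Upper bound).** Let $m\ge2$. In every setting with $\pi_i\le m\beta_i$ for all $i$,
$$\limsup_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon)\le2\cdot10^5\,\frac{\sigma^2m^N\log m}{h^3\,b\,\tilde\Gamma}\le2\cdot10^5\,\vartheta\,\frac{\sigma^2m^N}{h^3\,b\,\Gamma}.$$

*Proof.* Given the state, the marks are independent, each with probability $1/m$. Thus $c_k$ has entropy at most $m^{-k}\log(em^k)<u_k:=3km^{-k}\log m$. Applying $\sum_{k\ge j}km^{-k}\le4jm^{-j}$ twice gives $\bar U_k\le48km^{-k}\log m$. Hence
$$\Gamma_u\ge\frac{\tilde\Gamma}{48\log m}.\tag{4}$$

First consider an ideal run, with infinite data and no delivery failures. The accepted samples at each state are i.i.d. transitions under $\pi$, independent across states. The rollout returns, averaged over the agents, are therefore i.i.d. with mean $J^\pi(s_0)$ and second moment at most $2\sigma^2/h^2$. By Chebyshev's inequality, their average is within $\varepsilon/2$ of $J^\pi(s_0)$ with probability at least $7/8$. Rounding adds at most $\varepsilon/2$.

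With probability $1-o(1)$, the rollouts have total length at most $2K/h$. Except with probability $e^{-\Omega(\tau)}$, a job accepts at least $Y:=N^2\tau b\Gamma_um^{-N}/16$ samples. At each state, at most one job has output that is not used up. Thus, with probability $1-o(1)$, at most $2K/(hY)+|\mathcal S|=O(1/\varepsilon)$ jobs are run and all of them succeed. They take at most
$$\frac{64Km^N}{h\,b\,\Gamma_u}+O(\tau)\tag{5}$$
iterations.

By Markov's inequality, the numbers in Step 3 have $O(\log(1/\varepsilon))$ bits with probability $1-o(1)$. Then $N$ further slots suffice to flood them, again with probability $1-o(1)$. Since $d\ge\xi$, a sufficiently large $n$ makes the probability of running out of data $o(1)$.

Stop the algorithm when this time budget is exhausted. It agrees with the ideal run with probability $1-o(1)$, uniformly over the unknown MDP. It therefore solves Problem 1 for small $\varepsilon$. The first bound follows from (4) and (5), and the second from Lemma 1. ∎

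**Remark 3.** If $\beta=\pi$, every sample can be accepted and only Step 3 uses the network. A fixed network then needs just $O(\log(1/\varepsilon))$ iterations.

Proposition 2 uses a deterministic target policy. The next result shows that any fixed discrepancy between the local policies has an exponential cost.

**Proposition 4 (General local policies).** Let $\pi_0\ne\beta_0$ be distributions on a finite set $\mathcal A_0$, with $\beta_0>0$. Suppose every agent uses them at every state. Put $V:=\sum_a\pi_0(a)^2/\beta_0(a)=1+\chi^2(\pi_0\|\beta_0)$ and $\Delta:=\mathrm{KL}(\pi_0\|\beta_0)$. There are constants $c,C>0$, depending only on $(\pi_0,\beta_0)$, such that the following hold for $\gamma\in[1/2,1)$.

1. On the state space of Section 5, for every network,
$$\liminf_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon)\ge\frac{c\,\sigma^2V^N}{h^3\,b\operatorname{tr}\mathbf L}.$$
Moreover, for every $\varepsilon\le c\sigma/h$,
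$$T^*(\varepsilon)\ge\frac{c\,\sigma^2e^{N\Delta-C\sqrt N}}{h^3\varepsilon^2\,b\operatorname{tr}\mathbf L}.$$
2. If all links are equally likely, then on every state space,
$$\limsup_{\varepsilon\to0}\varepsilon^2T^*(\varepsilon)\le\frac{C\,\sigma^2V^N}{h^4\,b\operatorname{tr}\mathbf L}.$$

*Proof.* Write $\rho_i:=\pi_0(a_i)/\beta_0(a_i)$.

*Part 1.* Let $E:=\{\pi_0>\beta_0\}$, $\varphi:=\mathbf 1_E-\beta_0(E)$ and $\kappa:=\mathbb E_{\pi_0}\varphi>0$. For a function $G(a_3,\dots,a_N)\ge0$ with $\mathbb E_\pi G=1$, put
$$F:=\eta G/\kappa^2,\qquad f:=\varphi(a_1)\varphi(a_2)F.$$
Then $\mathbb E_\beta f=0$ and $\mathbb E_\pi f=\eta$.

Use the partition into singletons. The variable $\omega$ is constant for agents 1 and 2, and equals $a_i$ for $i\ge3$. Agent 1 draws its action from $\beta_0(1+x\varphi)$, and agent 2 from $\beta_0(1+z\varphi)$. Averaging over $x,z$ shows that $(a,y)$ has law $\beta(a)/2$ under $Q^0$ and $\beta(a)(1+yf(a))/2$ under $Q^1$. Also $\Lambda_i\le\mathbb E_\beta F^2/\min\beta_0$. Provided $F\le1/22$, Lemma 3 gives
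$$T^*(\varepsilon)\ge\frac{\kappa^4\min\beta_0}{444\,\eta^2\,\mathbb E_\beta[G^2]\,b\operatorname{tr}\mathbf L}.$$

Let $\rho':=\prod_{i\ge3}\rho_i$. For the first bound, take $G=\rho'/V^{N-2}$. Then $\mathbb E_\beta G^2=V^{2-N}$, and $F\le1/22$ for small $\varepsilon$.

For the second bound, let $E':=\{\ln\rho'\ge(N-2)\Delta-C\sqrt N\}$. For a suitable $C$, Chebyshev's inequality gives $\pi(E')\ge1/2$. Take $G=\mathbf 1_{E'}/\pi(E')\le2$. Then $F\le1/22$ whenever $\varepsilon\le c\sigma/h$, and
$$\mathbb E_\beta G^2=\frac{\beta(E')}{\pi(E')^2}\le2e^{-(N-2)\Delta+C\sqrt N}.$$

*Part 2.* We replace rejection sampling by two standard Monte Carlo devices, Russian roulette and resampling. Put $g_k:=V^{-k/2}\prod_{j\le k}\rho_{v_j}$, with $g_0=1$. Give each sample a common uniform number $\zeta\in(0,1)$. The sample survives $k$ agents if $\zeta\le\min_{0\le j\le k}g_j$. This has probability at most $\mathbb Eg_k=V^{-k/2}$.

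The symbol $c_k$ lists the first $k$ actions of a survivor and is blank otherwise. We can therefore take $u_k=O(kV^{-k/2})$, which gives $\bar U_k=O(kV^{-k/2})$. By Lemma 1,
$$\Gamma_u\ge\frac{\operatorname{tr}\mathbf L}{\max_kk^2\bar U_k}\ge c\operatorname{tr}\mathbf L.$$

Let $\rho:=\prod_i\rho_i$. Give a sample the weight $W:=\rho/\min_{0\le j\le N}g_j$ if it survives all agents, and $W:=0$ otherwise. All agents can compute $W$ from $c_N$. Its conditional mean given the sample is $\rho$, and
$$\mathbb EW^2\le\sum_{j=0}^N\mathbb E[\rho^2/g_j;\ \rho>0]=\sum_{j=0}^NV^{N-j/2}\le W_2:=\frac{V^N}{1-V^{-1/2}}.$$

Now queue all screened samples. At each rollout step, consume $\lceil2W_2/h\rceil$ of them and let $\bar W$ be their mean weight. Using common randomness, follow one of them with probability proportional to its weight, or any one if all weights vanish. Multiply its rewards by the product of the values $\bar W$ seen so far in this rollout, including the current one.

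For every function $\phi$ of the chosen transition, conditionally on the earlier steps,
$$\mathbb E[\bar W\phi]=\mathbb E_\pi\phi,\qquad \mathbb E\bar W^2\le1+h/2.$$
Each return is therefore unbiased given the earlier rollouts. Its $L^2$ norm is at most
$$\sigma\sum_{k\ge0}\gamma^{k/2}(1+h/2)^{(k+1)/2}\le5\sigma/h.$$
Thus $K=\lceil800\sigma^2/(h\varepsilon)^2\rceil$ rollouts suffice. With probability $1-o(1)$, they consume $O(KV^N/h^2)$ samples. Lemma 5 supplies at least $b\Gamma_u/16$ samples per iteration. Delivery failures, finite data and the final flooding are handled as in Proposition 3. ∎

## 8 Examples

**Example 1 (Equally likely links).** By Lemma 1, the worst-case value of $\limsup\varepsilon^2T^*(\varepsilon)$ is
$$\frac{\sigma^2m^{N-1}}{h^3\,b\operatorname{tr}\mathbf L}$$
times a factor between an absolute constant and $O(\log m)$. A path and a star with the same link probability have the same trace. For fixed $m$ they are equally good up to a constant, although their spectral gaps differ by a factor of order $N^2$.

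**Example 2 (A rare bridge).** Let $N\ge4$. Take two permanent cliques of sizes $k\le N/2$ and $N-k$, joined by one link of probability $p$. Then
$$\Gamma=\Theta\bigl(\min\{mN^2,\ p\,m^{N-k}\}\bigr).$$
The partitions into singletons and into the two cliques give the upper bound. For the lower bound, a partition having the clique of size $N-k$ as a block costs at least $pm^{N-k}$. In any other partition, each block $B$ that meets this clique has $\operatorname{cut}(B)\ge1$. As in Lemma 1, $\operatorname{cut}(B)\ge\operatorname{vol}(B)/|B|^2$, so these blocks cost $\Omega(mN^2)$.

The bridge thus affects the order of $\Gamma$ only when $p$ falls below about $N^2m^{k+1-N}$. This threshold depends exponentially on the position of the bridge, while the minimum cut is $p$ for every $k$.

## 9 Conclusion

With private actions, mean connectivity suffices to estimate an off-policy value with error $O(1/\sqrt T)$. In the worst case, no algorithm with bounded messages improves this order, even with unlimited data. The best leading constant is exponential in the number of agents, and $\Gamma$ captures its dependence on the network up to a logarithmic factor.

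Three questions remain open: removing that logarithm, closing the factor $1/(1-\gamma)$ in Proposition 4, and obtaining matching bounds for the whole value function.

## References

1. D. Lee and J. Hu. Primal-dual distributed temporal difference learning. arXiv:1805.07918.
2. D. Ding, X. Wei, Z. Yang, Z. Wang and M. R. Jovanović. Fast multi-agent temporal-difference learning via homotopy stochastic primal-dual optimization. arXiv:1908.02805.
3. H.-D. Lim and D. Lee. A primal-dual perspective for distributed TD-learning. arXiv:2310.00638.
4. R. Liu and A. Olshevsky. Distributed TD(0) with almost no communication. arXiv:2104.07855.
5. W. Suttle, Z. Yang, K. Zhang, Z. Wang, T. Başar and J. Liu. A multi-agent off-policy actor-critic algorithm for distributed reinforcement learning. arXiv:1903.06372.
6. Z. Chen, Y. Zhou and R. Chen. Multi-agent off-policy TD learning: Finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.
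7. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.
8. J. Liu. A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.
9. P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396.
10. N. Dershowitz, R. Oshman and T. Roth. The communication complexity of multiparty set disjointness under product distributions. STOC, 2021.
11. T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
12. M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.
13. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing, 2012.
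14. K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.
15. A. Chattopadhyay, J. Radhakrishnan and A. Rudra. Topology matters in communication. FOCS, 2014.

## Appendix: Proof of Proposition 1

We begin with the correlation inequality. The argument needs its coordinate costs $\psi_t$ to be bounded and independent of the correlations $\delta_t$.

**Lemma 6.** Each law $\mu$ on $\{\pm1\}^n$ can be assigned numbers $\psi_t(\mu)\in[0,1]$ with $\sum_t\psi_t(\mu)\le2\,\mathrm{KL}(\mu\|\mathrm{unif})$ so that the following holds. For all laws $\mu,\nu$ and all $\delta\in[-\frac14,\frac14]^n$,
$$-\ln\mathbb E_{\mu\otimes\nu}\prod_t(1+\delta_tX_tZ_t)\le-\sum_t\delta_t\,\mathbb E_\mu X_t\,\mathbb E_\nu Z_t+4\sum_t\delta_t^2\bigl(\psi_t(\mu)+\psi_t(\nu)\bigr).$$

*Proof.* **Costs.** Let $X\sim\mu$ and $\alpha_t:=\mathbb E[X_t|X_{<t}]$. Since $X_s$ is binary, for $s<t$ there is a function $A_{st}$ of $X_{<s}$ such that
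$$\mathbb E[X_t|X_{\le s}]-\mathbb E[X_t|X_{<s}]=A_{st}(X_s-\alpha_s).$$
Take $A_{st}=0$ when $|\alpha_s|=1$. Summing over $s$ gives the martingale expansion
$$\alpha_t-\mathbb EX_t=\sum_{s<t}A_{st}(X_s-\alpha_s).\tag{6}$$
Define
$$R_s:=(1-\alpha_s^2)\sum_{t>s}A_{st}^2,\qquad \psi_t(\mu):=\tfrac12\mathbb E\bigl[\alpha_t^2+\min\{1,R_t\}\bigr].$$
By (6), $\sum_s\mathbb ER_s=\sum_t\operatorname{Var}\alpha_t$. The chain rule and Pinsker's inequality then give
$$\sum_t\psi_t(\mu)\le\sum_t\mathbb E\alpha_t^2\le2\,\mathrm{KL}(\mu\|\mathrm{unif}).$$
Let $\alpha'_t,A'_{st},R'_s$ be the corresponding objects for $\nu$. Note that $R'_t$ is a function of $Z_{<t}$.

**Coupling.** Put $\tilde\delta_t:=\delta_t\mathbf 1\{R'_t\le1\}$. Given both pasts, draw $(X_t,Z_t)=(x,z)$ with probability
$$\mu(x|X_{<t})\,\nu(z|Z_{<t})\,k_t(x,z),\qquad k_t(x,z):=1+\tilde\delta_t(x-\alpha_t)(z-\alpha'_t).$$
We have $k_t\ge0$, and both conditional marginals are unchanged. Thus $X\sim\mu$ and $Z\sim\nu$. In the rest of this proof, $\mathbb E$ refers to this coupling.

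Put $q_t:=1+\delta_tX_tZ_t$. The coupling has density $\prod_tk_t$ with respect to $\mu\otimes\nu$, so Jensen's inequality gives
$$-\ln\mathbb E_{\mu\otimes\nu}\prod_tq_t\le\sum_t\mathbb E\ln(k_t/q_t).\tag{7}$$

**One step.** Fix the pasts and drop the index $t$. Let $\mathbb E_0$ denote expectation under the product of the two conditional marginals.

If $R'\le1$, then $k=q+e$ with $e:=\delta(\alpha\alpha'-\alpha Z-\alpha'X)$. Direct calculation gives
$$\mathbb E_0q=1+\delta\alpha\alpha',\qquad \mathbb E_0e=-\delta\alpha\alpha',\qquad \mathbb E_0e^2=\delta^2(\alpha^2+\alpha'^2-\alpha^2\alpha'^2).$$
Using $\ln u\le u-1$ and $q\ge3/4$,
$$\mathbb E_0[k\ln(k/q)]\le\mathbb E_0[q+2e+e^2/q]-1\le-\delta\alpha\alpha'+\tfrac43\delta^2(\alpha^2+\alpha'^2).$$
If $R'>1$, then $k=1$. The inequality $-\ln(1+u)\le-u+u^2$ for $|u|\le1/4$ gives the bound $-\delta\alpha\alpha'+\delta^2$ instead.

The right side of (7) is therefore at most
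$$-\sum_t\delta_t\mathbb E[\alpha_t\alpha'_t]+\sum_t\delta_t^2\,\mathbb E\bigl[\tfrac43(\alpha_t^2+\alpha_t'^2)+\mathbf 1\{R'_t>1\}\bigr].\tag{8}$$

**Cross terms.** The increments in (6), and those for $\nu$, are martingale differences for the joint past. Hence
$$\operatorname{Cov}(\alpha_t,\alpha'_t)=\sum_{s<t}\mathbb E\bigl[\tilde\delta_sA_{st}A'_{st}(1-\alpha_s^2)(1-\alpha_s'^2)\bigr].$$
After multiplication by $\delta_t$, the expression in brackets has absolute value at most
$$\tfrac12\delta_t^2A_{st}^2(1-\alpha_s^2)+\tfrac12\tilde\delta_s^2A_{st}'^2(1-\alpha_s'^2).$$
Summing over all pairs $s<t$ yields
$$\sum_t|\delta_t\operatorname{Cov}(\alpha_t,\alpha'_t)|\le\tfrac12\sum_t\delta_t^2\,\mathbb E\bigl[\alpha_t^2+R'_t\mathbf 1\{R'_t\le1\}\bigr].$$
Thus (8) is at most
$$-\sum_t\delta_t\mathbb EX_t\,\mathbb EZ_t+\sum_t\delta_t^2\,\mathbb E\bigl[\tfrac{11}6\alpha_t^2+\tfrac43\alpha_t'^2+\min\{1,R'_t\}\bigr].$$
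The last expectation is at most $4(\psi_t(\mu)+\psi_t(\nu))$. ∎

The next lemma is Jayram's inequality [11]. We include its short proof.

**Lemma 7.** Let $Q$ be a law on a finite set and let $l_1,\dots,l_M\ge0$. Suppose that $Q_J:=Q\prod_{j\in J}l_j$ is a probability law for every $J\subseteq\{1,\dots,M\}$. Then
$$H^2(Q_{\{1,\dots,M\}},Q)\le4\sum_jH^2(Q_{\{j\}},Q).$$

*Proof.* For disjoint $J,J'$, we have $Q_JQ_{J'}=Q\,Q_{J\cup J'}$. Hence $H^2(Q_J,Q_{J'})=H^2(Q_{J\cup J'},Q)$.

Take an even number $k$ of disjoint sets $J_1,\dots,J_k$. Since $H$ is a Euclidean distance,
$$\sum_{i<j}H^2(Q_{J_i},Q_{J_j})\le k\sum_iH^2(Q_{J_i},Q).$$
A uniform perfect matching contains each pair with probability $1/(k-1)$. We can therefore merge the sets in pairs while multiplying $\sum_iH^2(Q_{J_i},Q)$ by at most $k/(k-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

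*Proof of Proposition 1.* The vector $y$ is uniform under both laws, so it suffices to prove the bound for each fixed $y$. All expectations and mutual informations below are under $Q^0$.

Let $\mathsf X_j$ be the private view of party $j$. These views are independent. The probability of a partial transcript, given the views, is a product of one factor per party. The views therefore remain independent given any partial transcript. In particular, a bit written by another party gives no further information on $\mathsf X_j$. The chain rule yields
$$I(\mathsf X_j;\Pi)\le b_j\ln2.\tag{9}$$

Given $(\Pi,\omega)$, the vectors $x$ and $z$ are independent. The law $\mu$ of $x$ depends only on $(\Pi,\omega^1)$, and the law $\nu$ of $z$ only on $(\Pi,\omega^2)$. With $\delta_t:=y_tF(\omega_t)$, the likelihood ratio of $(\Pi,\omega)$ under $Q^1$ against $Q^0$ is
$$\mathbb E_{\mu\otimes\nu}\prod_t(1+\delta_tx_tz_t).$$
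Apply Lemma 6 and average. The linear term vanishes because $\mathbb E[\delta_tx_tz_t]=0$. By data processing,
$$\mathrm{KL}(Q^0_\Pi\|Q^1_\Pi)\le4\sum_t\mathbb E\bigl[F(\omega_t)^2(\psi_t(\mu)+\psi_t(\nu))\bigr].\tag{10}$$

Fix $t$ and a value $w$ of $\omega_t$. Let $Q$ be the law of $\Pi$. Let $Q_w$ and $Q_{j,w_j}$ be its laws given $\omega_t=w$ and given $\omega_{j,t}=w_j$, respectively. Put $D_{j,t}(w_j):=\mathrm{KL}(Q_{j,w_j}\|Q)$.

By Bayes' rule and conditional independence, Lemma 7 applies with $l_j=Q_{j,w_j}/Q$. Thus
$$H^2(Q_w,Q_{1,w_1})\le2H^2(Q_w,Q)+2H^2(Q_{1,w_1},Q)\le10\sum_jD_{j,t}(w_j).$$
Conditional independence also gives
$$\mathbb E[\psi_t(\mu)\mid\Pi,\ \omega_t=w]=\mathbb E[\psi_t(\mu)\mid\Pi,\ \omega_{1,t}=w_1]\in[0,1].$$
Integrate this function of $\Pi$ against the pointwise inequality
$$Q_w\le2Q_{1,w_1}+2\bigl(\sqrt{Q_w}-\sqrt{Q_{1,w_1}}\bigr)^2.$$
We obtain
$$\mathbb E[\psi_t(\mu)\mid\omega_t=w]\le2\,\mathbb E[\psi_t(\mu)\mid\omega_{1,t}=w_1]+20\sum_jD_{j,t}(w_j).$$

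Each term on the right is nonnegative and depends on only one coordinate of $w$. Multiplying by $F(w)^2$ and averaging over $w$ gives
$$\mathbb E[F(\omega_t)^2\psi_t(\mu)]\le2\Lambda_1\mathbb E\psi_t(\mu)+20\sum_j\Lambda_jI(\omega_{j,t};\Pi).$$

By Lemma 6, $\sum_t\mathbb E\psi_t(\mu)\le2I(x;\Pi|\omega^1)$. By independence over $t$, $\sum_tI(\omega_{j,t};\Pi)\le I(\omega^j;\Pi)$. The same argument applies to $\nu$ and party 2. The right side of (10) is therefore at most
$$16\Lambda_1I(x;\Pi|\omega^1)+16\Lambda_2I(z;\Pi|\omega^2)+160\sum_j\Lambda_jI(\omega^j;\Pi)\le160\sum_j\Lambda_jI(\mathsf X_j;\Pi).$$
The proposition follows from (9) and $160\ln2<111$. ∎
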